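\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pis}{\boldsymbol{\pi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\nexpl}{n_{\mathrm{expl}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

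\begin{document}
\title{One-Sided Local Exploration: a Criterion for the Scalability\\ of Parallel Tempering with Metropolis Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of non-reversible parallel tempering (PT) rests on efficient local exploration, an idealization in which every local move refreshes the energy. We identify the part of this assumption that is needed. We consider the geometric annealing path, an exactly sampled reference, and Metropolis moves whose proposal is lazy and reversible for the reference. We introduce the superheating barrier $\Gamma_T$, which measures how far \emph{below} equilibrium the local moves can hold the energy for $T$ steps. Traps of high energy do not contribute to it. For any schedule with $N+1$ chains and swap acceptance rates at least $s$, we prove a Poincar\'e inequality for PT with constant $O(e^{2\Gamma_T}N(N+T)/s)$, and we show that non-reversible PT relaxes in $O(N^3(N+T)/s)$ scans when $\Gamma_T\le 1/N$. No decomposition into modes is used. For bounded energies we prove a converse. Some PT scheme relaxes at polynomial cost on every product of copies of every annealed distribution if and only if $\Gamma_T\le\eps$ for a $T$ polynomial in the problem size and in $1/\eps$. In that case non-reversible PT does so, on any schedule for which $N$ and $1/s$ are polynomial. We illustrate the condition on symmetric multimodal targets with rapidly mixing modes, and on the zero-field Ising ferromagnet on the two-dimensional torus at any fixed temperature.
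\end{abstract}

\section{Introduction}\label{sec_intro}

Parallel tempering (PT) \cite{geyer,hukushima} is used on problems where the available Markov chain Monte Carlo kernel does not mix. Any guarantee for PT must therefore say how much less than mixing this kernel is allowed to achieve. This work looks for the weakest such requirement.

\subsection{Parallel tempering and efficient local exploration}

PT joins a reference distribution $\pi_0$ to a target $\pi\propto e^{-V}\pi_0$ through the annealed distributions $\pi^{(\beta)}\propto e^{-\beta V}\pi_0$. It runs one chain at each point of a schedule $0=\beta_0<\dots<\beta_N=1$, and alternates local moves with swaps between neighbouring chains. We call $V$ the \emph{energy}.

Syed, Bouchard-C\^ot\'e, Deligiannidis and Doucet \cite{syed} analysed the deterministic even-odd (DEO) swap scheme of \cite{okabe}, now known as \emph{non-reversible PT}. They showed that its round trip rate tends to $(2+2\Lambda)^{-1}$, where $\Lambda$ is the global communication barrier. They recommended about $2\Lambda$ chains, with swap acceptance rates near $1/2$. They also showed that $\Lambda$ grows only like $\sqrt d$ on a product of $d$ copies of a target, which suggests that the method scales well with dimension.

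The link between $\Lambda$ and performance relies on \emph{efficient local exploration} (ELE): the energies before and after a local move are independent. The argument offered for ELE is that the scalar $V(X)$ may mix even when $X$ does not. It is presented in \cite{syed} as a model, and it is not expected to hold for actual kernels. The convergence rates of \cite{surjanovic} assume a version of ELE that holds from every initial state. It is natural to ask whether some property of the energy, which actual kernels can satisfy, governs the performance of PT.

\subsection{Guarantees without efficient local exploration}

The established route to rigorous bounds starts from a decomposition of the state space into modes \cite{madras,woodard_rapid,leeshen}. It requires rapid mixing inside every mode, including those of negligible mass. The resulting bounds deteriorate with the number of modes, exponentially in \cite{woodard_rapid} and polynomially in \cite{leeshen}. Smooth multimodal potentials at low temperature are treated in \cite{son}. The recent bound of \cite{rudzis} avoids modes by working with the partition function. It gives a polynomial whose degree is governed by the size of $\beta(V-\inf V)$ under $\pi^{(\beta)}$, so the path has to be chosen to keep this quantity bounded. All these results concern reversible swap schemes. In the opposite direction, \cite{bhatnagar,woodard_torpid} show that PT is slow when a mode loses most of its mass as $\beta$ decreases.

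\subsection{Overview of our contributions}

Our starting point is an asymmetry of the swap move. A replica that is trapped at a high energy is passed towards the reference, where it is discarded. A replica that is trapped at a low energy is passed towards the target and stays there. In physical language the second kind of trap is a \emph{superheated} state. We show that it is the only kind that has to be excluded.

After describing our assumptions in Section \ref{sec_setup} (an exactly sampled reference, and local kernels built on Metropolis moves), we define in Section \ref{sec_nonasymptotic} the \emph{superheating barrier} $\Gamma_T$. For a bounded energy it is small if, from every starting point, the expected energy after a moderate number of local steps is not much below its equilibrium value. This is a one-sided, first-moment form of ELE. Our first contribution is a Poincar\'e inequality for PT that depends on the problem only through $T$, $\Gamma_T$, $N$ and the smallest swap acceptance rate (Theorem \ref{thm_poincare}). We then bound the relaxation time of non-reversible PT itself, when $\Gamma_T\le1/N$ or when local moves have a uniformly positive chance of changing the energy (Theorem \ref{thm_deo}). Adjacent distributions need not have a bounded density ratio, so these results cover the coarse schedules recommended in \cite{syed}.

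In Section \ref{sec_scaling} we return to product targets and prove our main result, Theorem \ref{thm_equivalence}. For bounded energies, one-sided ELE is necessary and sufficient for PT to have polynomial cost on all products of copies of the annealed distributions. Necessity holds for every schedule and every scheme that communicates by permuting states. Sufficiency is achieved by non-reversible PT.

Finally, in Section \ref{sec_examples} we evaluate or bound the barrier in three examples. All proofs are in the appendices.

\section{Setup and notation}\label{sec_setup}

\subsection{Annealed distributions}

Let $\pi_0$ be a probability distribution on a measurable space $\X$ and let $V:\X\to\mathbb{R}$ be measurable. For $\beta\in[0,1]$ we write
\[
\pi^{(\beta)}(\ud x)=\frac{e^{-\beta V(x)}\pi_0(\ud x)}{\Z(\beta)},\qquad \tilde V_\beta=V-\pi^{(\beta)}(V),
\]
and the target is $\pi=\pi^{(1)}$. Given a schedule with $N\ge1$, we set $\pi_i=\pi^{(\beta_i)}$, $\delta_i=\beta_{i+1}-\beta_i$ and $\pis=\pi_0\otimes\dots\otimes\pi_N$. A state of PT is $\bx=(x^0,\dots,x^N)$. For functions of $\bx$, norms, inner products and variances refer to $\pis$. We write $\osc(V)=\sup V-\inf V$. The letter $C$ denotes a universal constant that may change from line to line.

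\subsection{Local exploration kernels}

Let $Q=(I+Q')/2$, where $Q'$ is a $\pi_0$-reversible Markov kernel. We call $(\pi_0,V,Q)$ a \emph{system}. The Metropolis kernel $P_\beta$ proposes $y\sim Q(x,\cdot)$ and accepts with probability $\min\{1,e^{-\beta(V(y)-V(x))}\}$. Its Dirichlet form is
\begin{equation}\label{eq_dirichlet}
\Dir_\beta(g)=\frac{1}{2\Z(\beta)}\iint e^{-\beta\max\{V(x),V(y)\}}\,(g(x)-g(y))^2\,\pi_0(\ud x)Q(x,\ud y).
\end{equation}
Since $Q$ is lazy, $P_\beta$ is positive semidefinite and $\Dir_\beta(g)\le\Var_{\pi^{(\beta)}}(g)$. Let $K_i$ be the local kernel of chain $i$. We assume the following throughout.
\begin{enumerate}
\item[(B1)] \emph{Integrability}: $\Z(1)<\infty$, and $V$ is integrable under $\pi_0$ and $\pi$.
\item[(B2)] \emph{Exact reference}: $K_0(x,\cdot)=\pi_0$.
\item[(B3)] \emph{Local moves}: for $i\ge1$, the kernel $K_i$ is $\pi_i$-reversible and positive semidefinite, and its Dirichlet form is at least $\Dir_{\beta_i}$.
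\end{enumerate}
The main example of (B3) is $K_i=P_{\beta_i}^{\nexpl}$ for any $\nexpl\ge1$. The kernel $K_0$ also has the properties listed in (B3). No kernel other than $K_0$ is assumed to be ergodic. We let $K_i$ act on the coordinate $x^i$ and write $\bK=K_0\cdots K_N$.

\subsection{Communication kernels}

The swap kernel $S_i$ exchanges $x^i$ and $x^{i+1}$ with probability $\alpha_i(\bx)=\min\{1,e^{\delta_i(V(x^{i+1})-V(x^i))}\}$. It is $\pis$-reversible. The swap acceptance rates are $s_i=\pis(\alpha_i)$, and $s=\min_i s_i$. Let $\bS_n$ be the product of the $S_i$ with $i\equiv n \pmod 2$. We say that these swaps are \emph{active} at scan $n$.

Scan $n$ of non-reversible PT (DEO) applies $\bK$ and then $\bS_n$. The stochastic even-odd scheme (SEO) uses $(\bS_1+\bS_2)/2$ in place of $\bS_n$. The Dirichlet forms of the individual moves are
\[
\Loc_i(f)=\langle f,(I-K_i)f\rangle,\qquad \Sw_i(f)=\langle f,(I-S_i)f\rangle .
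\]

\subsection{Performance metrics}

Let $\bX_n$ be the state after $n$ scans. The \emph{relaxation time} $\trel$ is the smallest even $n$ such that, for $\bX_0\sim\pis$,
\[
\Var\big(\E[f(\bX_n)\mid\bX_0]\big)\le\tfrac14\Var(f)\qquad\text{for all } f\in L^2(\pis).
\]
For DEO and SEO, every $\trel$ scans divide the $\chi^2$-divergence from $\pis$ by at least four, whatever the initial law. On a finite space, the worst-case total variation mixing time is thus at most $C\trel\log(2/\min_{\bx}\pis(\bx))$. As in \cite{syed}, the \emph{round trip rate} $\tau$ of DEO is the long-run expected number of passages of a replica from chain $0$ to chain $N$ per scan, at stationarity.

\section{Non-asymptotic analysis of PT algorithms}\label{sec_nonasymptotic}

\subsection{The superheating barrier}

For $T\ge0$ we define the \emph{local} and \emph{global superheating barriers} by
\begin{equation}\label{eq_gamma}
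\gamma_T(\beta)=\sup_g\Big\{\pi^{(\beta)}(V)-\pi^{(\beta)}(g^2V)-T\,\Dir_\beta(g)\Big\},\qquad \Gamma_T=\int_0^1\gamma_T(\beta)\,\ud\beta,
\end{equation}
where $g$ ranges over bounded functions with $\pi^{(\beta)}(g^2)=1$. The function $\gamma_T$ is nonnegative, lower semicontinuous in $\beta$, and nonincreasing in $T$.

The first two terms in \eqref{eq_gamma} are the energy deficit of the distribution $g^2\pi^{(\beta)}$. The quantity $\Dir_\beta(g)$ is its Donsker--Varadhan information, which is small when the distribution is nearly stationary for the local kernel. So $\gamma_T(\beta)$ measures the energy deficit that can survive about $T$ local steps. An upper bound on $\gamma_T$ is a transport-information inequality in the sense of \cite{guillin}, but for a single observable and a single direction. Nearly stationary distributions are studied under the name \emph{locally stationary} in \cite{liu}.

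At $T=0$ we have $\gamma_0(\beta)=\pi^{(\beta)}(V)-\operatorname{ess\,inf}V$. Hence $e^{\Gamma_0}=\operatorname{ess\,sup}\ud\pi/\ud\pi_0$ is the cost of rejection sampling from the reference. Local exploration reduces this cost as $T$ grows.

\subsection{Relation with efficient local exploration}

\begin{proposition}\label{prop_ele}
Suppose $\osc(V)\le b$, and let $T>0$ and $n\in\{1,2,\dots\}$.
\begin{enumerate}
\item[(a)] If $R$ is a $\pi^{(\beta)}$-reversible Markov kernel with Dirichlet form at most $n\Dir_\beta$, for instance $R=P_\beta^n$, then
\[
\gamma_T(\beta)\le\pi^{(\beta)}(V)-\operatorname*{ess\,inf}_x RV(x)+\frac{nb^2}{2T}.
\]
\item[(b)] If $X\sim\pi^{(\beta)}$ and $X'\sim P_\beta^n(X,\cdot)$, then $\Cov(V(X),V(X'))^2\le b^2(2b+T/n)\,\gamma_T(\beta)$.
\end{enumerate}
\end{proposition}
See Appendix \ref{app_ele} for a proof.

If $P_\beta^n$ satisfies ELE, then positivity gives $P_\beta^n\tilde V_\beta=0$, and so $\gamma_T(\beta)\le nb^2/(2T)$. Part (a) asks for much less than ELE. It concerns only the mean of the energy, it tolerates an error, and it allows the chain to remain at a high energy forever. Part (b) shows that the one-sided condition still forces the energies to decorrelate at stationarity.

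\subsection{A Poincar\'e inequality for PT}

\begin{theorem}\label{thm_poincare}
Assume (B1)--(B3). For any schedule, any $T\ge0$ with $\Gamma_T<\infty$, and any $f\in L^2(\pis)$,
\[
\Var(f)\le C\,e^{2\Gamma_T}\,\frac{N(N+T)}{s}\left(\sum_{i=0}^N\Loc_i(f)+\sum_{i=0}^{N-1}\Sw_i(f)\right).
\]
\end{theorem}
The proof can be found in Appendix \ref{app_poincare}.

The sum on the right is $2N+1$ times the Dirichlet form of the reversible algorithm that picks one of the $K_i$ or $S_i$ uniformly at each step. Theorem \ref{thm_poincare} therefore bounds the spectral gap of that algorithm. The parameter $T$ belongs to the analysis only and can be optimized. The factor $N^2$ and an exponential dependence on $\Gamma_T$ are both unavoidable; see Section \ref{sec_twostate}.

The main step of the proof is an exchange lemma (Lemma \ref{lem_exchange}). It replaces one swap by a continuous exchange of the two annealing parameters, at the price of a factor $1/s_i$ in the Dirichlet form. This allows the infinitesimal quantity $\gamma_T$ to control a coarse schedule.

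\subsection{Relaxation of non-reversible PT}

A Poincar\'e inequality does not by itself bound the relaxation time of DEO. A swap between two states of equal energy is always accepted, so it dissipates no variance. We give two ways around this difficulty.

\begin{theorem}\label{thm_deo}
Assume (B1)--(B3). The following hold for DEO and for SEO, with any schedule.
\begin{enumerate}
\item[(a)] If $\Gamma_T\le1/N$, then $\trel\le CN^3(N+T)/s$.
\item[(b)] Suppose there is $\eta\in(0,1]$ such that $P_1(x,\{y:|V(y)-V(x)|\ge2\eta\})\ge\eta$ for all $x$. Then for every $T\ge0$,
\[
\trel\le C\,e^{2\Gamma_T}\,\frac{N^3(N+T)}{s\,\eta^2\min_i\delta_i}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor_roundtrip}
In either case of Theorem \ref{thm_deo}, let $t_*$ be the stated bound on $\trel$. Then DEO has round trip rate $\tau\ge 1/(Ct_*\log(N+1))$.
\end{corollary}
See Appendix \ref{app_deo} for the proofs.

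The proof of (a) follows the trajectories that the replicas would take if every swap were accepted, which is the ``conveyor belt'' of \cite{syed}. Each departure from these trajectories is charged to the variance that the algorithm dissipates. Under ELE, the convergence bounds of \cite{surjanovic} also come from tracing replicas to the reference, and they have better exponents than ours.

\section{High-dimensional scaling of PT algorithms}\label{sec_scaling}

\subsection{Product targets}

Products of independent copies are the usual model for the dimension dependence of tempering \cite{atchade,syed,roberts}. In this section $V$ is bounded. Each system comes with a number $b\ge\max\{2,\osc(V)\}$, which we regard as its size.

For $\beta_*\in(0,1]$ and $d\ge1$, the \emph{$(\beta_*,d)$-product} of a system has reference $\pi_0^{\otimes d}$ and energy $\beta_*\sum_{k=1}^dV(x_k)$. Its target is $(\pi^{(\beta_*)})^{\otimes d}$. Its proposal applies $Q$ to a uniformly chosen coordinate.

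A \emph{PT scheme} for this problem consists of a schedule, a number $\nexpl\ge1$ of Metropolis steps per chain and per scan, and communication kernels. Chain $0$ is refreshed as in (B2). The communication kernels may be any $\pis$-invariant kernels that permute $x^0,\dots,x^N$, and they may depend on the scan number. This includes long-range swaps and resampling of the whole permutation. The \emph{cost} of the scheme is $N\nexpl\trel$.

\subsection{A lower bound for all communication schemes}

\begin{theorem}\label{thm_lower}
Let $T\ge2$ and $\eps\in(0,1]$, and suppose that a system of size $b$ has $\Gamma_T>2\eps$. Then there is $\beta_*\in(0,1]$ such that, for every $d\ge2b^2\eps^{-2}\log(2T)$, every PT scheme for the $(\beta_*,d)$-product has cost at least $\sqrt{T/(14b)}$.
\end{theorem}
See Appendix \ref{app_lower} for a proof.

The mechanism is the loss of mass under heating that was identified in \cite{bhatnagar,woodard_torpid}. Taking copies turns a small energy deficit into such a loss. The number of copies needed is only logarithmic in $T$.

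\subsection{Characterization of scalability}

\begin{theorem}\label{thm_equivalence}
For any family of systems with bounded energies, the following are equivalent. In each statement the constant $k$ is common to the whole family.
\begin{enumerate}
\item[(a)] \emph{One-sided ELE}: there is $k$ such that $\Gamma_T\le\eps$ for all $\eps\in(0,1]$ and $T\ge(b/\eps)^k$.
\item[(b)] \emph{Non-reversible PT scales}: there is $k$ such that, on every $(\beta_*,d)$-product, DEO with any schedule and any $\nexpl\ge1$ has $\trel\le(bdN)^k/s$.
\item[(c)] \emph{Some PT scheme scales}: there is $k$ such that every $(\beta_*,d)$-product admits a PT scheme of cost at most $(bd)^k$.
\end{enumerate}
\end{theorem}
See Appendix \ref{app_equivalence} for a proof.

Statement (c) concerns all schedules, all communication schemes and all dimensions. Statement (a) concerns one observable of one copy, at one annealing parameter at a time. In this sense the energy does govern the scalability of PT, as the ELE model suggests. By Proposition \ref{prop_ele}(b), scalability even forces a quantitative part of ELE: the energies become nearly uncorrelated after polynomially many local steps, on average over $\beta$.

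Theorem \ref{thm_equivalence} also supports the tuning rule of \cite{syed} without ELE. If any PT scheme scales, then so does non-reversible PT with a polynomial number of chains and acceptance rates near $1/2$. Finer schedules and more elaborate swaps cannot enlarge the class of scalable problems.

\section{Examples}\label{sec_examples}

\subsection{A two-state problem}\label{sec_twostate}

Let $\X=\{0,1\}$ and $Q=I$, with $\pi_0(1)=p_0$, $\pi(1)=p_1$ and $0<p_0\le p_1\le1/2$. Then $\Gamma_T=\log(p_1/p_0)$ for all $T$. Take $K_i=I$ for $i\ge1$. The function $f=\sum_ix^i$ has variance at least $p_1/2$ and total Dirichlet form at most $p_0$. The best constant in Theorem \ref{thm_poincare} is thus at least $e^{\Gamma_T}/2$. When $p_0=p_1$, the function $f=\sum_iix^i$ shows that it is at least of order $N^2$.

This example also shows that the direction in \eqref{eq_gamma} matters. Take $p_1=e^{-b}$ and $p_0=e^{-2b}$ with $b$ large, so that $\osc(V)\approx b$. No state has energy more than $O(be^{-b})$ \emph{above} equilibrium, and ELE holds at stationarity up to a total variation error $O(e^{-b})$. Nevertheless the Poincar\'e constant is at least $e^b/2$.

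\subsection{Multimodal targets}

Suppose $\osc(V)\le b$ and $\X$ is partitioned into finitely many modes with weights $w_k(\beta)>0$. Suppose also that $P_\beta$ restricted to any mode has Poincar\'e constant at most $n$, for all $\beta$. We can apply Proposition \ref{prop_ele}(a) to the kernel that resamples within the current mode. The energy deficit of mode $k$ equals $\partial_\beta\log w_k$, so for $T=nb^2$,
\[
\Gamma_T\le\frac12+\int_0^1\max_k\partial_\beta\log w_k(\beta)\,\ud\beta .
\]
Theorems \ref{thm_poincare} and \ref{thm_deo}(b) then give bounds in which the number of modes does not appear. The maximum is inside the integral, so these bounds complement those of \cite{woodard_rapid,leeshen} and do not imply them.

If the modes are images of each other under symmetries of $\pi_0$ and $V$, as with label switching, the weights are constant and $\Gamma_T\le nb^2/(2T)$. One-sided ELE then holds as soon as $n$ is polynomial in $b$.

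\subsection{Ising model}

The last example shows that the condition can be checked across a phase transition, with no description of the modes. Let $\pi_0$ be uniform on $\{-1,1\}^{\mathbb{Z}_M^2}$ with $M\ge3$. Let $V(\sigma)=-J\sum_{xy}\sigma_x\sigma_y$, where the sum is over the edges of the torus. Let $Q'$ flip a uniformly chosen spin. For $J>\frac12\log(1+\sqrt2)$, the local kernel $P_1$ alone needs time exponential in $M$ to mix \cite{martinelli}.

\begin{proposition}\label{prop_ising}
For every $J>0$ there is $k=k(J)$ such that $\sup_\beta\gamma_T(\beta)\le\eps$ for all $M\ge3$, $\eps\in(0,1]$ and $T\ge(M/\eps)^k$.
\end{proposition}
See Appendix \ref{app_ising} for a proof.

By Theorem \ref{thm_equivalence}, non-reversible PT on $d$ copies of this model relaxes in time polynomial in $M$, $d$, $N$ and $1/s$. A schedule with $N=O(M\sqrt d)$ and $s\ge1/2$ is given in Appendix \ref{app_equivalence}. The proof does not need to control the lifetime of domain walls, since they can only raise the energy. In particular it does not use mixing within a pure phase, which is studied in \cite{ganguly}.

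\section{Discussion}

For PT with Metropolis moves and an exactly sampled reference, we have replaced ELE by a one-sided condition on the energy (Theorems \ref{thm_poincare} and \ref{thm_deo}). For bounded energies, we have shown that this condition characterizes polynomial scaling on products (Theorem \ref{thm_equivalence}). The two barriers play different roles. The communication barrier $\Lambda$ indicates how many chains to use, and the superheating barrier indicates whether the resulting algorithm will scale.

These results have limits. The converse concerns products and all intermediate targets. We do not claim that a large $\Gamma_T$ makes PT slow on the single target $\pi$. The relaxation time is a worst-case notion, so it counts traps of very small mass. For the same reason $\Gamma_T$, unlike $\Lambda$, cannot be read off from observed rejection rates. We do not expect the exponents in Theorem \ref{thm_deo} to be sharp. Finally, we do not know whether DEO satisfies a bound with the factor $e^{O(\Gamma_T)}$ without the additional hypothesis of Theorem \ref{thm_deo}(b).

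\begin{thebibliography}{99}
\small
\bibitem{atchade} Atchad\'e, Y. F., Roberts, G. O., and Rosenthal, J. S. (2011). Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. \emph{Stat. Comput.}, 21:555--568.
\bibitem{bhatnagar} Bhatnagar, N. and Randall, D. (2004). Torpid mixing of simulated tempering on the Potts model. In \emph{Proc. SODA}.
\bibitem{dgp} Duminil-Copin, H., Garban, C., and Pete, G. (2014). The near-critical planar FK-Ising model. \emph{Comm. Math. Phys.}, 326:1--35.
\bibitem{eberle} Eberle, A. and Marinelli, C. (2010). $L^p$ estimates for Feynman--Kac propagators with time-dependent reference measures. \emph{J. Math. Anal. Appl.}, 365:120--134.
\bibitem{ganguly} Ganguly, S. and Gheissari, R. (2026). Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180.
\bibitem{geyer} Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. In \emph{Proc. 23rd Symposium on the Interface}, 156--163.
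\bibitem{ghs} Griffiths, R. B., Hurst, C. A., and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.}, 11:790--795.
\bibitem{grimmett} Grimmett, G. (2006). \emph{The Random-Cluster Model}. Springer.
\bibitem{guillin} Guillin, A., L\'eonard, C., Wu, L., and Yao, N. (2009). Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields}, 144:669--695.
\bibitem{holley} Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.}, 115:553--569.
\bibitem{hukushima} Hukushima, K. and Nemoto, K. (1996). Exchange Monte Carlo method and application to spin glass simulations. \emph{J. Phys. Soc. Japan}, 65:1604--1608.
\bibitem{leeshen} Lee, H. and Shen, Z. (2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.
\bibitem{liu} Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In \emph{Proc. FOCS}.
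\bibitem{lubetzky} Lubetzky, E. and Sly, A. (2012). Critical Ising on the square lattice mixes in polynomial time. \emph{Comm. Math. Phys.}, 313:815--836.
\bibitem{madras} Madras, N. and Zheng, Z. (2003). On the swapping algorithm. \emph{Random Structures Algorithms}, 22:66--97.
\bibitem{martinelli} Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models. In \emph{Lecture Notes in Math.} 1717, 93--191. Springer.
\bibitem{mccoy} McCoy, B. M. and Wu, T. T. (1973). \emph{The Two-Dimensional Ising Model}. Harvard University Press.
\bibitem{messager} Messager, A. and Miracle-Sol\'e, S. (1977). Correlation functions and boundary conditions in the Ising ferromagnet. \emph{J. Stat. Phys.}, 17:245--262.
\bibitem{okabe} Okabe, T., Kawata, M., Okamoto, Y., and Mikami, M. (2001). Replica-exchange Monte Carlo method for the isobaric-isothermal ensemble. \emph{Chem. Phys. Lett.}, 335:435--439.
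\bibitem{roberts} Roberts, G. O. and Rosenthal, J. S. (2025). Quantifying the speed-up from non-reversibility in MCMC tempering algorithms. arXiv:2501.16506.
\bibitem{rudzis} Rudzis, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
\bibitem{son} Son, S. (2026). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
\bibitem{surjanovic} Surjanovic, N., Syed, S., Bouchard-C\^ot\'e, A., and Campbell, T. (2024). Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.
\bibitem{syed} Syed, S., Bouchard-C\^ot\'e, A., Deligiannidis, G., and Doucet, A. (2022). Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. \emph{J. R. Stat. Soc. B}, 84:321--350. arXiv:1905.02939.
\bibitem{woodard_rapid} Woodard, D. B., Schmidler, S. C., and Huber, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.}, 19:617--640.
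\bibitem{woodard_torpid} Woodard, D. B., Schmidler, S. C., and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.}, 14:780--804.
\end{thebibliography}

\clearpage
\begin{appendices}
\section*{\Large Supplementary material}

\section{Proof of Proposition \ref{prop_ele}}\label{app_ele}

Here inner products refer to $\pi^{(\beta)}$. Let $R$ be reversible, let $X\sim\pi^{(\beta)}$ and $X'\sim R(X,\cdot)$, and suppose $\pi^{(\beta)}(g^2)=1$. For any bounded $\varphi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_cov}
|\langle g^2,(I-R)\varphi\rangle|=\tfrac12\big|\E[(g(X)^2-g(X')^2)(\varphi(X)-\varphi(X'))]\big|\le\osc(\varphi)\sqrt{2\langle g,(I-R)g\rangle}.
\end{equation}

(a) By \eqref{eq_cov}, $\pi^{(\beta)}(g^2V)\ge\operatorname{ess\,inf}RV-b\sqrt{2n\Dir_\beta(g)}$. The claim follows from $b\sqrt{2n\Dir_\beta(g)}\le T\Dir_\beta(g)+nb^2/(2T)$.

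(b) Write $\gamma=\gamma_T(\beta)$ and note that $\gamma\le b$. By \eqref{eq_gamma}, the quadratic form $q(g)=\pi^{(\beta)}(g^2(\tilde V_\beta+\gamma))+T\Dir_\beta(g)$ is nonnegative, and $q(1)=\gamma$. Hence its bilinear form satisfies $q(1,g)^2\le\gamma\,q(g)$. Take $g=P_\beta^n\tilde V_\beta$. Then $q(1,g)$ is the covariance in the statement. Moreover $\pi^{(\beta)}(g^2)\le b^2$, and $\Dir_\beta(g)\le b^2/n$ because $(1-t)t^{2n}\le1/n$ on $[0,1]$. Thus $q(g)\le b^2(2b+T/n)$. \qed

\section{Heating and exchange}\label{app_exchange}

In Appendices \ref{app_exchange}--\ref{app_deo} we fix $T$ with $\Gamma=\Gamma_T<\infty$. All functions are bounded and measurable, which suffices by density. We write $L_\beta=P_\beta-I$, and $\|\cdot\|_\beta$ is the norm of $L^2(\pi^{(\beta)})$. By (B1) and dominated convergence, $\frac{\ud}{\ud\beta}\pi^{(\beta)}(g)=-\pi^{(\beta)}(g\tilde V_\beta)$.

For $\theta\le\theta'$, the \emph{heating kernel} $H_{\theta',\theta}$ lowers the annealing parameter from $\theta'$ to $\theta$, and applies $P_\beta$ at each point $\beta$ of a Poisson process of rate $T$. These Markov kernels satisfy
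\[
H_{\theta'',\theta}=H_{\theta'',\theta'}H_{\theta',\theta},\qquad
\partial_{\theta'}H_{\theta',\theta}=TL_{\theta'}H_{\theta',\theta},\qquad
\partial_\theta H_{\theta',\theta}=-TH_{\theta',\theta}L_\theta .
\]
The next estimate is of the type used for annealing in \cite{holley,eberle}. Only one side of the energy enters it.

\begin{lemma}\label{lem_heating}
Let $(y_\beta)$ be uniformly bounded and jointly measurable, and let
\[
w=H_{\theta',\theta}\,g+T\int_\theta^{\theta'}H_{\theta',\beta}L_\beta y_\beta\,\ud\beta .
\]
Then
\[
\|w\|_{\theta'}^2\le\exp\left(\int_\theta^{\theta'}\gamma_T(\beta)\,\ud\beta\right)\left(\|g\|_\theta^2+T\int_\theta^{\theta'}\Dir_\beta(y_\beta)\,\ud\beta\right).
\]
\end{lemma}

\begin{proof}
We have $w=w_{\theta'}$, where $w_\theta=g$ and $\partial_\beta w_\beta=TL_\beta(w_\beta+y_\beta)$. By \eqref{eq_gamma}, for almost every $\beta$,
\begin{align*}
\frac{\ud}{\ud\beta}\|w_\beta\|_\beta^2
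&=-\pi^{(\beta)}(w_\beta^2\tilde V_\beta)-2T\Dir_\beta(w_\beta)-2T\Dir_\beta(w_\beta,y_\beta)\\
&\le\gamma_T(\beta)\|w_\beta\|_\beta^2-T\Dir_\beta(w_\beta)-2T\Dir_\beta(w_\beta,y_\beta)
\le\gamma_T(\beta)\|w_\beta\|_\beta^2+T\Dir_\beta(y_\beta).
\end{align*}
The result follows from Gr\"onwall's inequality.
\end{proof}

Write $H_j=H_{\beta_{j+1},\beta_j}$ and $c_j=\int_{\beta_j}^{\beta_{j+1}}\gamma_T(\beta)\,\ud\beta$, so that $\sum_jc_j=\Gamma$. Taking $y=0$ shows that $H_j$ has norm at most $e^{c_j/2}$ from $L^2(\pi_j)$ to $L^2(\pi_{j+1})$. The same bound holds when $H_j$ acts on one variable of a function of several variables.

Now fix $j$ and consider functions of $(u,v)\in\X^2$. A superscript indicates the variable on which an operator acts. For $t\in[0,1]$ let
\[
\Pi_t=\pi^{(\beta_j+t\delta_j)}\otimes\pi^{(\beta_{j+1}-t\delta_j)},\qquad m_j=\Pi_0\wedge\Pi_1 .
\]
The measure $m_j$ is symmetric and has total mass $s_j$. Let $\mathcal{D}_t=\mathcal{D}_t^u+\mathcal{D}_t^v$ be the sum of the Dirichlet forms in $L^2(\Pi_t)$ of the two Metropolis kernels, each at its own annealing parameter.

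\begin{lemma}\label{lem_exchange}
Given $F_0$ and $F_1$, let $W=\int(F_0-F_1)^2\,\ud m_j+\mathcal{D}_0(F_0)+\mathcal{D}_1(F_1)$. Then
\[
\|H_j^uF_0-H_j^vF_1\|_{L^2(\pi_{j+1}\otimes\pi_{j+1})}\le4e^{c_j}\sqrt{(1+T\delta_j)W/s_j}.
\]
\end{lemma}

\begin{proof}
We identify $\Pi_t$ with its density with respect to $\pi_0\otimes\pi_0$. Let $h=F_0$ on $\{\Pi_0\ge\Pi_1\}$ and $h=F_1$ elsewhere. Then
\begin{equation}\label{eq_glue}
\|h-F_0\|_{L^2(\Pi_0)}^2+\|h-F_1\|_{L^2(\Pi_1)}^2=\int(F_0-F_1)^2\,\ud m_j .
\end{equation}
Since $\mathcal{D}_t(\cdot)\le2\|\cdot\|_{L^2(\Pi_t)}^2$, it follows that $\mathcal{D}_0(h)+\mathcal{D}_1(h)\le4W$.

We next control the intermediate values of $t$. Let
\[
z_t=\frac{\Z(\beta_j+t\delta_j)\,\Z(\beta_{j+1}-t\delta_j)}{\Z(\beta_j)\,\Z(\beta_{j+1})}=\int\Pi_0^{1-t}\Pi_1^t\,\ud(\pi_0\otimes\pi_0)\ge s_j .
\]
By \eqref{eq_dirichlet}, $z_t\mathcal{D}_t(h)$ is a nonnegative mixture of exponentials of affine functions of $t$, so it is convex. As $z_0=z_1=1$, we obtain
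\begin{equation}\label{eq_interpolation}
\mathcal{D}_t(h)\le4W/s_j\qquad\text{for all } t\in[0,1].
\end{equation}

Let $A_t=H_{\beta_{j+1},\beta_j+t\delta_j}$, so that $A_0=H_j$ and $A_1=I$. Differentiating $A_t^uA_{1-t}^vh$ in $t$ gives
\[
H_j^uh-H_j^vh=T\delta_j\int_0^1A_t^uL^u_{\beta_j+t\delta_j}A_{1-t}^vh\,\ud t-T\delta_j\int_0^1A_{1-t}^vL^v_{\beta_{j+1}-t\delta_j}A_t^uh\,\ud t .
\]
For the first term, fix $v$ and apply Lemma \ref{lem_heating} in $u$, with $g=0$ and $y=A_{1-t}^vh$. Then integrate over $v\sim\pi_{j+1}$, and apply Lemma \ref{lem_heating} in $v$ to each increment $h(u,\cdot)-h(u',\cdot)$. The squared norm of the first term is thus at most $e^{2c_j}T\delta_j\int_0^1\mathcal{D}_t^u(h)\,\ud t$. The second term satisfies the same bound with $\mathcal{D}_t^v$. By \eqref{eq_interpolation},
\[
\|H_j^uh-H_j^vh\|^2\le8e^{2c_j}T\delta_jW/s_j .
\]
By \eqref{eq_glue}, $\|H_j^u(F_0-h)-H_j^v(F_1-h)\|^2\le2e^{c_j}W$. The triangle inequality completes the proof.
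\end{proof}

We will also use two identities for a single swap. Regard $S_j$ as an operator on $L^2(\Pi_0)$, and write $\varphi^\dagger(u,v)=\varphi(v,u)$ and $a=e^{-\delta_j|V(u)-V(v)|}$. On each orbit $\{(u,v),(v,u)\}$, the swap is a two-state chain with jump probabilities $1$ and $a$, so its second eigenvalue is $-a$. Since $S_j\varphi-\varphi^\dagger=(1-\alpha_j)(\varphi-\varphi^\dagger)$, we get
\begin{align}
\langle\varphi,(I-S_j)\varphi\rangle&=\tfrac12\int(\varphi-\varphi^\dagger)^2\,\ud m_j,\label{eq_swap1}\\
\|\varphi\|^2-\|S_j\varphi\|^2&=\tfrac12\int(1-a)(\varphi-\varphi^\dagger)^2\,\ud m_j\ \ge\int(S_j\varphi-\varphi^\dagger)^2\,\ud m_j.\label{eq_swap2}
\end{align}
For functions of $\bx$, we apply these identities and the square of the bound in Lemma \ref{lem_exchange} to $(u,v)=(x^j,x^{j+1})$, and integrate the other coordinates under $\pis$.

\section{Proof of Theorem \ref{thm_poincare}}\label{app_poincare}

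We bound the effect of resampling $x^i$. As in the canonical paths of \cite{woodard_rapid}, we carry an auxiliary state from chain $0$ to chain $i$, so that the other states only ever move towards the reference.

For $0\le j\le i\le N$ and $z\in\X$, define
\[
f_{i,j}(\bx,z)=\E\,f(\hat x^1,\dots,\hat x^j,\hat z,x^{j+1},\dots,x^N),
\]
where $\hat x^k\sim H_{k-1}(x^k,\cdot)$ and $\hat z\sim H_{\beta_i,\beta_j}(z,\cdot)$ are independent. We measure $f_{i,j}$ in $L^2(\pis\otimes\pi_i)$. Set
\[
\Gamma^{(i)}=\sum_{k<i}c_k,\qquad W_j=2\Sw_j(f)+\Loc_j(f)+\Loc_{j+1}(f).
\]

Let $j<i$, and take $F_0=f$ and $F_1=f^\dagger$ in the coordinates $(j,j+1)$. The difference $f_{i,j}-f_{i,j+1}$ is obtained from $H_j^uF_0-H_j^vF_1$ by applying $H_k$ to coordinate $k$ for each $k<j$, and $H_{\beta_i,\beta_{j+1}}$ to $u$. These operators have joint norm at most $e^{(\Gamma^{(i)}-c_j)/2}$. By Lemma \ref{lem_exchange}, \eqref{eq_swap1} and (B3),
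\[
\|f_{i,j}-f_{i,j+1}\|\le4e^{\Gamma^{(i)}}\sqrt{(1+T\delta_j)W_j/s}.
\]
By (B2), $\|f-K_0f\|^2=\Loc_0(f)$, and $K_0f$ does not depend on $x^0$. Hence $\|f-f_{i,0}\|\le(1+e^{\Gamma^{(i)}/2})\sqrt{\Loc_0(f)}$. Summing these bounds,
\begin{equation}\label{eq_insert}
\|f-f_{i,i}\|\le e^{\Gamma^{(i)}}\Sigma,\qquad \Sigma=2\sqrt{\Loc_0(f)}+4\sum_{j=0}^{N-1}\sqrt{(1+T\delta_j)W_j/s}.
\end{equation}

Let $i\ge1$, and let $\bx'$ be $\bx$ with $x^i$ replaced by $z$. From the definition,
\[
f_{i,i}(\bx,z)=\int H_{i-1}(x^i,\ud z')\,f_{i-1,i-1}(\bx',z').
\]
Apply $H_{i-1}$ in the variable $z'$ to $f(\bx')-f_{i-1,i-1}(\bx',z')$, and use \eqref{eq_insert} with $i-1$. This gives $\|f(\bx')-f_{i,i}(\bx,z)\|\le e^{\Gamma^{(i)}}\Sigma$. Together with \eqref{eq_insert}, we obtain $\|f(\bx)-f(\bx')\|\le2e^\Gamma\Sigma$. The same bound is immediate for $i=0$.

The Efron--Stein inequality now yields $\Var(f)\le2(N+1)e^{2\Gamma}\Sigma^2$. Since $\sum_j(1+T\delta_j)=N+T$, the Cauchy--Schwarz inequality gives $\Sigma^2\le C(N+T)s^{-1}\sum_jW_j$, which proves the theorem. \qed

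\section{Proofs of Theorem \ref{thm_deo} and Corollary \ref{cor_roundtrip}}\label{app_deo}

Consider an even number $m$ of scans of DEO. Put $f_m=f$, and for $n=m,\dots,1$ put
\[
g_n=\bS_nf_n,\qquad f_{n-1}=\bK g_n,\qquad D_n=\|f_n\|^2-\|f_{n-1}\|^2 .
\]
Then $f_0=\E[f(\bX_m)\mid\bX_0=\cdot\,]$, and $D=\sum_nD_n$ equals $\Var(f)-\Var(f_0)$. If $\Var(f_0)\le\kappa D$ for all $f$, then $m$ scans contract the variance by the factor $\kappa/(1+\kappa)$, and so $\trel\le Cm(1+\kappa)$.

The $K_k$ are commuting positive semidefinite contractions. Therefore, for every $k$,
\begin{equation}\label{eq_local}
\max\big\{\Loc_k(g_n),\ \Loc_k(f_{n-1}),\ \|g_n-f_{n-1}\|^2\big\}\le\|g_n\|^2-\|f_{n-1}\|^2\le D_n .
\end{equation}

\subsection{Proof of Theorem \ref{thm_deo}(a)}

Take $m=2N+2$.

\paragraph{The conveyor belt.} Let $\sigma_n$ be the permutation of $\{0,\dots,N\}$ that exchanges every pair active at scan $n$. Define the sets of \emph{fresh} indices by $A_0=\emptyset$ and $A_n=\sigma_n(A_{n-1}\cup\{0\})$.

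Before scan $n$, give index $i$ the label $i$ if $i\equiv n\pmod2$, and the label $2N+1-i$ otherwise. Read labels modulo $2N+2$, in $\{-1,0,\dots,2N\}$. Following $\sigma_n$ increases each label by one, and index $0$ always carries the label $-1$ or $0$. By induction, $A_{n-1}\cup\{0\}$ consists of the indices whose label before scan $n$ is at most $n-1$. An active pair $(j,j+1)$ has labels $j<2N-j$. This has two consequences:
\begin{enumerate}
\item[(i)] if $(j,j+1)$ is active at scan $n$ and $j+1\in A_{n-1}\cup\{0\}$, then $j\in A_{n-1}\cup\{0\}$;
\item[(ii)] $A_{2N+1}=\{0,\dots,N\}$.
\end{enumerate}

\paragraph{Integrating out the fresh coordinates.} Let $\mu_j=\pi H_{1,\beta_j}$. Then $\mu_{j+1}H_j=\mu_j$, and $|\mu_j(g)|\le e^{\Gamma/2}\|g\|_{\beta_j}$ by Lemma \ref{lem_heating}. Define the seminorm
\[
|\varphi|_A=\Big\|\int\varphi\,\prod_{j\in A}\mu_j(\ud x^j)\Big\| .
\]
As $\Gamma\le1/N$, any $N+1$ such integrations have joint norm at most $e$. Since $f_{n-1}$ does not depend on $x^0$, \eqref{eq_local} gives
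\begin{equation}\label{eq_step_local}
|f_{n-1}|_{A_{n-1}}=|f_{n-1}|_{A_{n-1}\cup\{0\}}\le|g_n|_{A_{n-1}\cup\{0\}}+e\sqrt{D_n}.
\end{equation}

\paragraph{One swap.} Let $n\le2N+1$. We remove the active swaps from $g_n=\bS_nf_n$ one at a time. At the stage where $S_j$ is removed, we have $\varphi=\bR f_n$, $\psi=S_j\varphi$ and $g_n=\bR'\psi$, where $\bR$ and $\bR'$ are products of other active swaps. Note that $\|f_n\|\ge\|\varphi\|\ge\|\psi\|\ge\|g_n\|$.

For $k\in\{j,j+1\}$, the kernel $K_k$ commutes with $\bR$ and $\bR'$. By \eqref{eq_local}, $\Loc_k(\varphi)\le\Loc_k(f_n)\le D_{n+1}$. The operator inequality $I-K_k\le(I-K_k)\bR'^2+(I-\bR'^2)$ gives
\[
\Loc_k(\psi)\le\Loc_k(g_n)+\|\psi\|^2-\|g_n\|^2\le D_n .
\]
By \eqref{eq_swap2}, Lemma \ref{lem_exchange} therefore applies to $F_0=\psi$ and $F_1=\varphi^\dagger$ with $W\le3(D_n+D_{n+1})$.

Let $A$ be the current set of fresh indices and let $A'$ be its image under the transposition of $j$ and $j+1$. We claim that
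\begin{equation}\label{eq_step_swap}
|\psi|_A\le e^{c_j/2}|\varphi|_{A'}+C\sqrt{(1+T\delta_j)(D_n+D_{n+1})/s}.
\end{equation}
If $j\notin A$, then $j+1\notin A$ by (i). The contraction $S_j$ then commutes with the integration, and $|\psi|_A\le|\varphi|_A$. If $j\in A$, write
\[
\int F_0\,\mu_j(\ud u)=H_j^v\int F_1\,\mu_{j+1}(\ud u)+\int\big(H_j^uF_0-H_j^vF_1\big)\,\mu_{j+1}(\ud u).
\]
After the remaining integrations, the second term is bounded by the error term in \eqref{eq_step_swap}. In the first term, $\int F_1\,\mu_{j+1}(\ud u)$ is $\varphi$ with coordinate $j+1$ integrated out and coordinate $j$ equal to $v$. If $j+1\notin A$, the norm bound on $H_j$ shows that this term contributes at most $e^{c_j/2}|\varphi|_{A'}$. If $j+1\in A$, then $v$ is integrated against $\mu_{j+1}H_j=\mu_j$, and it contributes exactly $|\varphi|_{A'}$. This proves \eqref{eq_step_swap}.

\paragraph{Conclusion.} We have $\sum_j\sqrt{1+T\delta_j}\le\sqrt{N(N+T)}$. Combining \eqref{eq_step_local} and \eqref{eq_step_swap},
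\[
|f_{n-1}|_{A_{n-1}}\le e^{\Gamma/2}|f_n|_{A_n}+C\sqrt{N(N+T)(D_n+D_{n+1})/s},\qquad 1\le n\le2N+1 .
\]
Adding a constant to $f$ changes neither the $D_n$ nor $\Var(f_0)$. By (ii), we can choose this constant so that $|f_{2N+1}|_{A_{2N+1}}=0$. Since $e^{(2N+1)\Gamma/2}\le e^{3/2}$, iteration and the Cauchy--Schwarz inequality give
\[
\Var(f_0)\le|f_0|_\emptyset^2\le CN^2(N+T)D/s .
\]
This proves (a) for DEO.

For SEO, define $f_{n-1}=\bK\bar g_n$ with $\bar g_n=\frac12(\bS_1+\bS_2)f_n$, and keep $g_n=\bS_nf_n$. Then \eqref{eq_local} holds with $\bar g_n$ in place of $g_n$. The parallelogram law gives $\|g_n-\bar g_n\|^2\le D_n$ and $\|f_n\|^2-\|g_n\|^2\le2D_n$. Hence $\Loc_k(g_n)$ and $\|g_n-f_{n-1}\|^2$ are at most $4D_n$, and the argument above applies with larger constants. \qed

\subsection{Proof of Theorem \ref{thm_deo}(b)}

We first show that, with $\kappa_0=C/(\eta^2\min_i\delta_i)$,
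\begin{equation}\label{eq_ties}
\Sw_j(\varphi)\le\kappa_0\big(\|\varphi\|^2-\|S_j\varphi\|^2+\Loc_j(\varphi)+\Loc_{j+1}(\varphi)\big).
\end{equation}
Let $\xi=\varphi-\varphi^\dagger$ and $G=\{|V(u)-V(v)|\ge\eta\}$. On $G$ we have $1-a\ge\delta_j\eta/2$, so \eqref{eq_swap2} gives
\[
\int_G\xi^2\,\ud m_j\le\frac{4}{\delta_j\eta}\big(\|\varphi\|^2-\|S_j\varphi\|^2\big).
\]
Let $B(u,\ud u')=Q(u,\ud u')\min\{1,e^{V(u)-V(u')}\}$. Then $B\le P_\beta$ for every $\beta$. Hence $m_jB^u$ is bounded by both $\Pi_0$ and $\Pi_1$, and so by $m_j$. From any point of $G^c$, the kernel $B^u$ gives mass at least $\eta$ to $G$. Integrate the inequality
\[
\xi(u,v)^2\le3\xi(u',v)^2+3(\varphi(u,v)-\varphi(u',v))^2+3(\varphi(v,u)-\varphi(v,u'))^2
\]
against $m_j(\ud u,\ud v)B(u,\ud u')$, over $(u,v)\in G^c$ and $(u',v)\in G$. We obtain
\[
\eta\int_{G^c}\xi^2\,\ud m_j\le3\int_G\xi^2\,\ud m_j+6\Loc_j(\varphi)+6\Loc_{j+1}(\varphi).
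\]
With \eqref{eq_swap1}, this proves \eqref{eq_ties}.

Now take $m=2$. If $S_j$ is active at scan $n$, then $\|g_n\|^2-\|S_jg_n\|^2\le\|f_n\|^2-\|S_jf_n\|^2\le D$. By \eqref{eq_local} and \eqref{eq_ties}, $\Sw_j(g_n)\le3\kappa_0D$. For commuting self-adjoint contractions we have $(I-\bS_1)^2\le2\sum_{j\text{ odd}}(I-S_j)$, so $\|g_1-\bS_1g_1\|^2\le6N\kappa_0D$. In addition,
\[
\|\bS_1g_1-f_1\|^2=\|(I-\bS_1^2)f_1\|^2\le D,\qquad\|f_1-g_2\|^2\le D .
\]
Thus $\|g_1-g_2\|^2\le CN\kappa_0D$, and so $\Sw_j(g_2)\le CN\kappa_0D$ for both parities of $j$. Theorem \ref{thm_poincare} gives
\[
\Var(f_0)\le\Var(g_2)\le Ce^{2\Gamma}\kappa_0N^3(N+T)D/s,
\]
which proves (b) for DEO. Two scans of SEO are the average of four contractions, one of which is two scans of DEO. The bound for SEO follows. \qed

\subsection{Proof of Corollary \ref{cor_roundtrip}}

Attach to each state an independent uniform sign, which travels with the state and is refreshed only by $K_0$. The enlarged system satisfies the same hypotheses with the same constants, since \eqref{eq_gamma} can be applied for each sign separately. Let $\chi_n^i$ be the sign in chain $i$ after $n$ scans. At stationarity, the probability that the replica in chain $N$ after $n$ scans has never been refreshed is
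\[
\E\Big[\chi_n^N\sum_{i=0}^N\chi_0^i\Big]\le\sqrt{N+1}\;2^{-\lfloor n/t_*\rfloor}.
\]
This is at most $1/2$ for some even $n\le Ct_*\log(N+1)$. Each successive block of $n$ scans thus contains a passage from chain $0$ to chain $N$ with probability at least $1/2$. Hence $\tau\ge1/(2n)$. \qed

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

Since $\gamma_T\le b$, there is $\beta_*\in[\eps/b,1]$ with $\gamma_T(\beta_*)>\eps$. Write $\pi_*=\pi^{(\beta_*)}$ and $v_*=\pi_*(V)$. By \eqref{eq_gamma}, there is a bounded $g$ with
\[
\pi_*(g^2)=1,\qquad\pi_*(g^2V)\le v_*-\eps,\qquad\Dir_{\beta_*}(g)\le b/T .
\]
On $\X^d$, let $A=\{\sum_kV(x_k)\le d(v_*-\eps/2)\}$ and $G=\mathbf{1}_A\,g^{\otimes d}$. Put $\zeta=\exp(-d\eps^2/(2b^2))\le1/(2T)$. Hoeffding's inequality, applied under $\pi_*^{\otimes d}$ and under $(g^2\pi_*)^{\otimes d}$, gives
\[
\pi_*^{\otimes d}(A)\le\zeta,\qquad\|G-g^{\otimes d}\|^2_{L^2(\pi_*^{\otimes d})}\le\zeta .
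\]
Let $\Dir^d_\beta$ be the Dirichlet form of $P_\beta$ applied to a uniformly chosen coordinate. Then $\Dir^d_{\beta_*}(g^{\otimes d})=\Dir_{\beta_*}(g)$, and hence
\[
\Var_{\pi_*^{\otimes d}}(G)\ge(1-\zeta)^2\ge\tfrac12,\qquad\Dir^d_{\beta_*}(G)\le2b/T+2\zeta\le3b/T .
\]

We now pass to $\beta\le\beta_*$. Jensen's inequality gives $\Z(\beta)\ge\Z(\beta_*)e^{(\beta_*-\beta)v_*}$, so for every real $U$,
\begin{equation}\label{eq_tilt}
\frac{e^{-\beta U}}{\Z(\beta)^d}\le\frac{e^{-\beta_*U}}{\Z(\beta_*)^d}\;e^{(\beta_*-\beta)(U-dv_*)} .
\end{equation}
A move changes the total energy by at most $b\le d\eps/2$. So both endpoints of a move that meets $A$ have total energy at most $dv_*$. By \eqref{eq_dirichlet} and \eqref{eq_tilt}, $\Dir^d_\beta(G)\le3b/T$ for all $\beta\le\beta_*$. At the reference, \eqref{eq_tilt} gives $\pi_0^{\otimes d}(G^2)\le e^{-\beta_*d\eps/2}\le\zeta$.

Run any PT scheme for the $(\beta_*,d)$-product at stationarity, and let $F(\bx)=\sum_{i=0}^NG(x^i)$. Then $\Var(F)\ge1/2$, and communication never changes $F$. During local exploration the increments of the $G(x^i)$ are independent and centred. Therefore
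\[
\E\big[(F(\bX_n)-F(\bX_{n-1}))^2\big]\le2\zeta+6N\nexpl b/T\le7N\nexpl b/T .
\]
For $m=\trel$, the correlation of $F(\bX_0)$ and $F(\bX_m)$ is at most $1/2$. Thus
\[
\tfrac12\le\Var(F)\le\E\big[(F(\bX_m)-F(\bX_0))^2\big]\le7m^2N\nexpl b/T,
\]
which gives $N\nexpl m\ge\sqrt{T/(14b)}$. \qed

\section{Proof of Theorem \ref{thm_equivalence}}\label{app_equivalence}

\paragraph{(a) implies (b).} Apply \eqref{eq_gamma} in each of the $d$ coordinates and add the results. The local barrier of the $(\beta_*,d)$-product, at time scale $dT$, is then at most $\beta_*d\,\gamma_T(\beta\beta_*)$. Its global barrier is therefore at most $d\,\Gamma_T$. For $T=(bdN)^k$ this is at most $1/N$, and Theorem \ref{thm_deo}(a) gives $\trel\le CN^3(N+dT)/s$.

\paragraph{(b) implies (c).} It suffices to show that a system with $\osc(V)\le B$ has a schedule with $N=\lceil\sqrt{2B}\rceil$ and $s\ge1/2$. We can then take $B=bd$ and $\nexpl=1$.

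The function $\beta\mapsto B\beta-\pi^{(\beta)}(V)$ is continuous and strictly increasing, and its total increase is at most $2B$. Choose the $\beta_i$ so that it has equal increments. Writing $e_i=\pi_i(V)-\pi_{i+1}(V)\ge0$, we have $B\delta_i+e_i\le2B/N$, and so $\delta_ie_i\le B/N^2\le1/2$. The product $\delta_ie_i$ is the Kullback--Leibler divergence between $\pi_i\otimes\pi_{i+1}$ and $\pi_{i+1}\otimes\pi_i$, and $1-s_i$ is their total variation distance. Pinsker's inequality gives $1-s_i\le1/2$.

\paragraph{(c) implies (a).} Suppose $T\ge2$ and $\Gamma_T>\eps$. Theorem \ref{thm_lower}, applied with $\eps/2$, and (c) give
\[
\sqrt{T/(14b)}\le\big(b\,\lceil8b^2\eps^{-2}\log(2T)\rceil\big)^k .
\]
Since $(\log2T)^k=O(T^{1/4})$ and $b\ge2$, this forces $T<(b/\eps)^{k'}$, where $k'$ depends only on $k$. \qed

\section{Proof of Proposition \ref{prop_ising}}\label{app_ising}

Let $\theta=\beta J$, $\theta_c=\frac12\log(1+\sqrt2)$ and $\Delta=|\theta-\theta_c|$. In this appendix constants may depend on $J$. For an edge $e=xy$ we write $\sigma_e=\sigma_x\sigma_y$. A \emph{box} is a set $B=I\times I'$, where each factor is an arc of $\mathbb{Z}_M$ or all of $\mathbb{Z}_M$. The Ising measure on $B$ given spins $\xi$ outside $B$ is $\mu_B^\xi$. The superscripts $+$ and $0$ denote plus and free boundary conditions.

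We use the standard properties of the random-cluster (FK) representation; see \cite{grimmett}. Open each edge that meets $B$ and has equal spins at its ends with probability $p=1-e^{-2\theta}$. Under $\mu_B^\xi$, the open edges then have law $\phi_B(\cdot\mid D_\xi)$. Here $\phi_B$ is the wired FK measure with cluster weight $2$, and $D_\xi$ is the decreasing event that no open path joins opposite boundary spins. By the FKG inequality this law is dominated by $\phi_B$. The edge $e$ is open with probability $p(1+\mu_B^\xi(\sigma_e))/2$. Together with Griffiths' inequality this gives, for any edge $e$ inside $B$,
\begin{equation}\label{eq_gks}
\mu_B^\xi(\sigma_e)\le\mu_B^+(\sigma_e),\qquad\mu_B^0(\sigma_e)\le\pi^{(\beta)}(\sigma_e).
\end{equation}
We also use the following two published facts.
\begin{enumerate}
\item[(F1)] \emph{Near-critical crossing bound} \cite[Theorem 1.3]{dgp}. Let $p_c=1-e^{-2\theta_c}$. For each $\lambda>0$ there is $c>0$ with the following property. Suppose $|p-p_c|\le\lambda/w$ and $p\le1-e^{-2J}$, and consider the FK measure on a rectangle with sides between $w$ and $3w$, under any boundary condition. Then, with probability at least $c$, two given opposite sides are not joined by an open path.
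\item[(F2)] \emph{Decay of correlations}. For $0<\theta<\theta_c$, the model on $\mathbb{Z}^2$ satisfies $\langle\sigma_0\sigma_z\rangle\le e^{-2(\theta^*-\theta)\|z\|_\infty}$, where $\sinh2\theta\,\sinh2\theta^*=1$. This is the exact correlation length \cite{mccoy}, combined with supermultiplicativity along an axis and the inequality of \cite{messager}.
\end{enumerate}

The next lemma follows the argument given by \cite{lubetzky} at the critical point, with (F1) as its input. We write $\Var_x$ for the conditional variance given all spins except $\sigma_x$.

\begin{lemma}\label{lem_box}
Let $B$ be a box with sides at most $\ell$, where $\ell\ge2$, and let $\mu=\mu_B^\xi$. Then
\[
\Var_\mu(g)\le\ell^Ce^{C\Delta\ell}\sum_{x\in B}\mu(\Var_xg).
\]
\end{lemma}

\begin{proof}
Let $\kappa(B)$ be the best constant over all $\xi$. It is bounded for boxes with sides at most $40$. Otherwise, let $a=|I|\ge a'=|I'|$ with $a>40$. Cover $I$ by two arcs $I_1,I_2$ of at most $0.8a$ sites each, such that $I\setminus I_1$ and $I\setminus I_2$ are separated in $I$ by gaps of at least $a/10$ sites. There is one gap if $I$ is an arc, and there are two if $I$ is the whole cycle. Let $B_k=I_k\times I'$, and let $\rho$ be the $\phi_{B_1}$-probability that no open path in $B$ joins $B\setminus B_1$ to $B\setminus B_2$.

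\emph{Step 1: $\rho\ge e^{-C(1+\Delta a)}$.} If $a'\le40$, it suffices to close at most $80$ edges. Otherwise let $w=\min\{\lfloor a'/20\rfloor,\lceil1/\Delta\rceil\}$, and choose in each gap a corridor $[t,t+w]\times I'$. Place in each corridor at most $Ca'/w$ rectangles of width $w$ and height $3w$, so that every portion of height at most $2w$ lies in one of them. Place also at most $Ca'/w$ squares of side $w$, so that every portion of height $2w$ contains one of them. A path across the corridor crosses one of the rectangles horizontally or one of the squares vertically. By (F1) and the domain Markov property, each of these crossings fails with probability at least $c$. The FKG inequality gives $\rho\ge c^{Ca'/w}$, as required.

\emph{Step 2: coupling.} Fix two configurations on $B\setminus B_1$, and consider the two resulting Ising measures on $B_1$. We couple their edge configurations with $\omega\sim\phi_{B_1}$. Explore the $\omega$-cluster $\mathcal{C}$ of $B\setminus B_1$ inside $B$, revealing one at a time all edges of $B_1$ that meet it, including those that leave $B$. Sample each edge in the three configurations from its conditional law, with a common uniform variable. By the FKG inequality and monotonicity, both edge configurations stay below $\omega$.

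When the exploration ends, all edges between $\mathcal{C}$ and $B_1\setminus\mathcal{C}$ are closed in all three configurations. The spins on $B_1\setminus\mathcal{C}$ then have the same conditional law under the two Ising measures. So the two marginals on $B\setminus B_2$ are within total variation distance $1-\rho$.

\emph{Step 3: recursion.} Let $E_k$ be the conditional expectation under $\mu$ given the spins outside $B_k$. By Step 2, $E_1E_2$ contracts oscillations by the factor $1-\rho$. On centred functions its spectral radius equals $\|E_1E_2\|^2$, so $\|E_1+E_2\|\le1+\|E_1E_2\|\le2-\rho/2$ there. It follows that
\[
\Var_\mu(g)\le\frac2\rho\,\mu\big(\Var_{B_1}g+\Var_{B_2}g\big),\qquad\text{and so}\qquad\kappa(B)\le\frac4\rho\max_k\kappa(B_k).
\]
At most two such steps reduce the longer side by the factor $0.8$, or bring both sides down to at most $40$. There are thus $O(\log\ell)$ steps, and the values of $a$ along them sum to $O(\ell)$. Step 1 completes the proof.
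\end{proof}

\begin{lemma}\label{lem_influence}
Let $e=xy$, and let $B$ be the square of radius $R$ centred at $x$, with $2\le R<M/4$. Then
\[
\mu_B^+(\sigma_e)-\mu_B^0(\sigma_e)\le CR\,e^{-2\Delta(R-1)} .
\]
\end{lemma}

\begin{proof}
The cases $\theta=0$ and $\theta=\theta_c$ are trivial. Suppose first that $0<\theta<\theta_c$. We pass from $\mu_B^0$ to $\mu_B^+$ by increasing nonnegative fields at the boundary sites $z$, by a total amount $O(R)$. The GHS inequality \cite{ghs} states that third cumulants of the spins are nonpositive under nonnegative fields. In particular, covariances of spins decrease with the fields. Using both facts and then Griffiths' inequality,
\[
\Cov(\sigma_x\sigma_y,\sigma_z)\le\Cov(\sigma_x,\sigma_z)+\Cov(\sigma_y,\sigma_z)\le\langle\sigma_x\sigma_z\rangle+\langle\sigma_y\sigma_z\rangle\le2e^{-2(\theta^*-\theta)(R-1)},
\]
where the last step is (F2). The left side is the derivative of the mean of $\sigma_e$ in the field at $z$. Integrating, and using $\theta^*-\theta\ge\Delta$, proves the claim.

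For $\theta>\theta_c$ we use planar duality. The dual parameter $\theta^*$ satisfies $\theta^*<\theta_c$ and $\theta-\theta^*\ge\Delta$. The FK representation of $\mu_B^+$ is dual to that of the free model on a square of $(2R+2)^2$ sites. The FK representation of $\mu_B^0$ is dual to that of the plus model on the concentric square $B^*$ of $(2R)^2$ sites. Exactly one of $e$ and its dual edge $e^*$ is open. Shrinking the free square to $B^*$ can only decrease the mean of $\sigma_{e^*}$. With $p^*=1-e^{-2\theta^*}\le p$, we get
\[
p\big(\mu_B^+(\sigma_e)-\mu_B^0(\sigma_e)\big)\le p^*\big(\mu_{B^*}^+(\sigma_{e^*})-\mu_{B^*}^0(\sigma_{e^*})\big),
\]
where the right side is evaluated at $\theta^*$. The endpoints of $e^*$ are at distance at least $R-1$ from the boundary sites of $B^*$, so the first case applies.
\end{proof}

We can now prove Proposition \ref{prop_ising}. Let $R=2+\lceil\Delta^{-1}\log(M^3/\eps)\rceil$, with $R=\infty$ if $\Delta=0$. If $R<M/4$, let $B_e$ be the square in Lemma \ref{lem_influence}. Otherwise let $B_e$ be the whole torus. In both cases the side $\ell$ of $B_e$ satisfies $\Delta\ell\le C\log(M/\eps)$.

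Let $E_e$ be the kernel that resamples the spins in $B_e$ under $\pi^{(\beta)}$. By \eqref{eq_gks} and Lemma \ref{lem_influence}, at every configuration,
\[
E_e\sigma_e\le\pi^{(\beta)}(\sigma_e)+C\eps/M^2 .
\]
Comparing heat-bath and Metropolis flip probabilities gives $\sum_x\pi^{(\beta)}(\Var_xg)\le2M^2\Dir_\beta(g)$. By Lemma \ref{lem_box}, the Dirichlet form of $E_e$ is therefore at most $(M/\eps)^C\Dir_\beta$. Apply \eqref{eq_cov} to the kernel $E_e$ with $\varphi=\sigma_e$, and sum over the $2M^2$ edges. For every $g$ with $\pi^{(\beta)}(g^2)=1$,
\[
\pi^{(\beta)}(V)-\pi^{(\beta)}(g^2V)=J\sum_e\big(\pi^{(\beta)}(g^2\sigma_e)-\pi^{(\beta)}(\sigma_e)\big)\le C\eps+(M/\eps)^C\sqrt{\Dir_\beta(g)} .
\]
Hence $\gamma_T(\beta)\le C\eps+(M/\eps)^{2C}/(4T)$, uniformly in $\beta$. Replacing $\eps$ by a small constant multiple of $\eps$ proves the proposition. \qed

\end{appendices}
\end{document}
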